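\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\begin{frontmatter}
\title{Sharp and local guarantees for data completion via geometric separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Incomplete data made of several types of structure can be completed and separated by minimizing the $\ell^1$ norms of frame coefficients. The known guarantee bounds the error by $2\delta/(1-2\kappa)$, where $\kappa$ is the joint concentration and $\delta$ is the $\ell^1$ norm of all insignificant coefficients. This note finds the best constant in that bound, and then shows that much more is true for localized frames, under a hypothesis weaker than $\kappa<1/2$. The error at each location is controlled by the insignificant coefficients nearby, and the guarantee extends from $\ell^1$ to every $\ell^p$, $1\le p\le\infty$. In dimension $d$ the constant has order $(1-2\kappa)^{-1-d(1-1/p)}$, which is optimal. The result covers band-limited wavelets, curvelets, shearlets and Gabor frames with any missing region. For digital data it bounds the Euclidean error by the Euclidean norms of the tail and the noise, independently of the size of the image.
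\end{abstract}
\end{frontmatter}

A \emph{Parseval frame} for a real or complex Hilbert space $\cH$ is a countable family $(\phi_i)$ whose analysis operator $f\mapsto(\langle f,\phi_i\rangle)_i$ is an isometry. Different frames compress different structures: curvelets and shearlets suit edges \cite{CD04,GL13}, while cosine and Gabor systems suit texture. Suppose that data is a sum of such structures, that $\cH=\cH_K\oplus\cH_M$ splits orthogonally into a known and a missing part, and that only the projection $P_K$ of the data onto $\cH_K$ is observed. The components can then be separated and completed in a single step \cite{ESQD05}.

To describe this step, let $\Phi_m:\cH\to\ell^2(I_m)$, $1\le m\le N$, be analysis operators of Parseval frames, and let $I$ be the disjoint union of the $I_m$. For $x\in\cH^N$ put
\[
\Phi x=(\Phi_1x_1,\dots,\Phi_Nx_N)\in\ell^2(I),\qquad Ax=P_K(x_1+\dots+x_N),
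\]
and let $V=\Phi(\ker A)$, a closed subspace of $\ell^2(I)$. The true components $x^0\in\cH^N$ are estimated by a solution $x^\star$ of
\begin{equation}\label{prog}
\min_x\ \norm{\Phi x}_1\quad\text{subject to}\quad Ax=Ax^0 .
\end{equation}
For a set $\Lambda\subset I$ of significant indices, the \emph{joint concentration} is the least $\kappa\ge0$ such that $\norm{\one_\Lambda v}_1\le\kappa\norm{v}_1$ for all $v\in V\cap\ell^1$. Building on guarantees for separation \cite{DK13} and inpainting \cite{KKZ14}, King and Murphy \cite{KM17} proved for $N=2$ that
\begin{equation}\label{KM}
\sum_m\norm{x_m^\star-x_m^0}\le\norm{\Phi(x^\star-x^0)}_1\le\frac{2\delta}{1-2\kappa}
\quad\text{if}\quad\norm{\one_{\Lambda^c}\Phi x^0}_1\le\delta ,
\end{equation}
where it is understood that $\kappa<1/2$ and $\Phi x^0\in\ell^1$. Do, Levie and Kutyniok \cite{DLK} bounded $\kappa$ by cluster coherences and applied the estimate to shearlets and Gabor frames. Do \cite{Do} treated $N$ components, and noise measured by the $\ell^1$ norm of its coefficients. These guarantees retain the form \eqref{KM}. They charge $n\varepsilon$ for $n$ insignificant coefficients of size $\varepsilon$, whose Euclidean norm is only $\sqrt n\,\varepsilon$, and one badly modelled region spoils the estimate everywhere.

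We first determine exactly what the hypotheses of \eqref{KM} imply for the Euclidean error. Our main result, Theorem \ref{main}, then removes both defects for localized frames, and Theorem \ref{sharp} shows that its dependence on $\kappa$ is optimal.

\begin{thm}\label{const}
Let $N=2$, $\kappa<1/2$, $\Phi x^0\in\ell^1$ and $\norm{\one_{\Lambda^c}\Phi x^0}_1\le\delta$. Every solution of \eqref{prog} satisfies
\begin{equation}\label{best}
\norm{x_1^\star-x_1^0}+\norm{x_2^\star-x_2^0}\le\frac{1+\sqrt{4\kappa^2+(1-2\kappa)^2}}{1-2\kappa}\,\delta .
\end{equation}
For each $\kappa\in[0,1/2)$, equality holds in a finite-dimensional example with $\delta>0$. For no such $\kappa$ and no $p>1$ is the left side always bounded by $C(\kappa,p)\norm{\one_{\Lambda^c}\Phi x^0}_p$.
\end{thm}

The numerator in \eqref{best} is less than $2$ whenever $0<\kappa<1/2$. The last two assertions show that any further improvement must use more information than $\kappa$ and the size of the tail.

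\begin{proof}
Let $a=\Phi x^0$, $b=\Phi x^\star$ and $u=b-a\in V\cap\ell^1$. Let $D_i$ be the right derivative of $t\mapsto|b_i-tu_i|$ at $0$. Then $|D_i|\le|u_i|$, and $\sum_iD_i\ge0$ by minimality and dominated convergence. Split $\Lambda^c$ into the set $\Gamma_+$ where $D_i\ge0$ and the set $\Gamma_-$ where $D_i<0$. We claim that
\[
|u_i|\le|a_i|\ \text{ on }\Gamma_+,\qquad D_i\le|a_i|-|u_i|\ \text{ on }\Gamma_- .
\]
If $b_i=0$, then $D_i=|u_i|=|a_i|$. Otherwise rotate so that $b_i>0$, which gives $D_i=-\re u_i$. If $\re u_i\le0$, then $|a_i|=|b_i-u_i|\ge|u_i|$. If $\re u_i>0$, then $|a_i|\ge|\im u_i|\ge|u_i|-\re u_i$. This proves the claim.

Let $\alpha,\beta,\tau$ be the $\ell^1$ norms of $u$ on $\Lambda,\Gamma_+,\Gamma_-$. The claim gives $\beta\le\delta$ and $0\le\sum_i D_i\le\alpha+\delta-\tau$. Hence $\alpha\le\kappa(\alpha+\beta+\tau)\le2\kappa(\alpha+\delta)$, and
\[
\alpha\le\alpha_0:=\frac{2\kappa\delta}{1-2\kappa},\qquad\beta\le\beta_0:=\delta,\qquad\tau\le\tau_0:=\alpha_0+\beta_0=\frac{\delta}{1-2\kappa}.
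\]
If $\alpha_m,\beta_m,\tau_m$ denote the parts of these norms carried by $I_m$, the left side of \eqref{best} is at most $\sum_{m=1}^2(\alpha_m^2+\beta_m^2+\tau_m^2)^{1/2}$. This expression is monotone and convex, so it is largest when each of $\alpha_0,\beta_0,\tau_0$ is given entirely to one component. Two of the three numbers, say $s$ and $t$, then share a component, and the value is at most
\[
\alpha_0+\beta_0+\tau_0-\bigl(s+t-\sqrt{s^2+t^2}\bigr).
\]
The bracket is nondecreasing in $s$ and $t$, and $\tau_0$ is the largest of the three numbers. The value is therefore at most $\tau_0+(\alpha_0^2+\beta_0^2)^{1/2}$, which is \eqref{best}.

For the examples, let $e_0,\dots,e_{n+1}$ be the standard basis of $\cH=\R^{n+2}$, and put
\[
y=\kappa e_0+\frac{1-2\kappa}{2n}(e_1+\dots+e_n),\qquad z=\tfrac12e_{n+1},\qquad\cH_M=\operatorname{span}(y+z).
\]
Let $\kappa>0$ and fix an integer $L\ge1/\kappa$. Replacing $e_j$ by $L^2$ copies of $e_j/L$ preserves the Parseval property and multiplies the $\ell^1$ cost of that coordinate by $L$. Obtain $\Phi_1$ by doing this to $e_{n+1}$, and $\Phi_2$ by doing it to $e_0,\dots,e_n$. Let $\Lambda$ consist of the index of $e_0$ in $\Phi_1$. If $(f,h)\in\ker A$, then $(1-\kappa)|f_0+h_0|=\kappa\sum_{j\ge1}|f_j+h_j|$, so
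\[
(1-\kappa)|f_0|\le|h_0|+\kappa\sum_{j\ge1}(|f_j|+|h_j|)\le\kappa\bigl(\norm{\Phi(f,h)}_1-|f_0|\bigr).
\]
Thus the joint concentration is at most $\kappa$, and $(y,z)$ shows that it equals $\kappa$. For $\kappa=0$ take $L=1$ and $\Lambda=\emptyset$.

Let $x^0=(y,0)$, so that $\delta=1/2-\kappa$. A feasible $x$ has $x_1+x_2=(1-\lambda)y-\lambda z$ for some $\lambda$, so its cost is at least $(|1-\lambda|+|\lambda|)/2\ge1/2$. Hence $x^\star=(0,-z)$ solves \eqref{prog}, with error $\norm{y}+1/2$. For $n=1$ this is equality in \eqref{best}. As $n\to\infty$, the error stays above $1/2$ while $\norm{\one_{\Lambda^c}\Phi x^0}_p=\delta n^{1/p-1}\to0$.
\end{proof}

The further information we use is that frame elements have positions. Partition $I$ into \emph{cells} $J_k$, $k\in\Z^d$, which may be empty or infinite. One should think of $J_k$ as the elements of all $N$ frames that are centred near $k$. Write $|k|=|k_1|+\dots+|k_d|$, and for a sequence $c$ on $I$ put
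\[
[c](k)=\norm{\one_{J_k}c}_1 .
\]
A function $w$ on $\Z^d$ acts on such sequences by $(wc)_i=w_ic_i$, where $w_i=w(k)$ for $i\in J_k$. We call a nonnegative $g\in\ell^1(\Z^d)$ an \emph{envelope} if, for every $u\in V$ with $[u]$ bounded and every summable $w:\Z^d\to[0,1]$, there is $v\in V$ with
\begin{equation}\label{env}
\norm{v-wu}_1\le\sum_{k,l}g(k-l)\,|w(k)-w(l)|\,[u](l).
\end{equation}
This involves neither $x^0$ nor $\Lambda$, and no smallness of $g$ is required. If there is only one nonempty cell, $g=0$ is an envelope for any frames. Proposition \ref{frames} supplies envelopes for the usual systems with their natural cells.

We also weaken two hypotheses. Let $\sigma_i$ be the sign of $(\Phi x^0)_i$, with the sign of $0$ taken to be $0$. We say that $x^0$ has \emph{margin} $\gamma\in(0,1]$ on $\Lambda$ if
\begin{equation}\label{margin}
F(v):=\norm{\one_{\Lambda^c}v}_1+\re\sum_{i\in\Lambda}\overline{\sigma_i}v_i\ \ge\ \gamma\norm{v}_1\qquad(v\in V\cap\ell^1).
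\end{equation}
If $\kappa<1/2$, this holds with $\gamma=1-2\kappa$. It is the familiar signed null space condition \cite[Chapter 4]{FR13}. For finite real frames and $\Lambda=\operatorname{supp}\Phi x^0$, we have $\norm{\Phi x^0+tv}_1-\norm{\Phi x^0}_1=tF(v)$ for small $t>0$, so a positive margin exists exactly when $x^0$ is the unique solution of \eqref{prog}.

Finally, we call $x^\star$ \emph{minimal} if $b=\Phi x^\star$ satisfies
\begin{equation}\label{minimal}
\sum_i\bigl(|b_i-v_i|-|b_i|\bigr)\ge0\qquad(v\in V\cap\ell^1).
\end{equation}
Every solution of \eqref{prog} with finite cost is minimal. This remains true if the constraint is replaced by $\norm{Ax-y}\le\varepsilon$ or by a penalty on $Ax-y$. Condition \eqref{minimal} also makes sense when the coefficients are not summable.

\begin{thm}\label{main}
Let $g$ be an envelope and let $x^0$ have margin $\gamma$ on $\Lambda$; for instance, $\gamma=1-2\kappa>0$. Let $x^\star$ be minimal, with $Ax^\star=A(x^0+z)$ for some $z\in\cH^N$. Put
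\[
E=[\Phi(x^\star-x^0-z)],\qquad\Delta=[\one_{\Lambda^c}\Phi x^0]+[\Phi z],
\]
and suppose that $E$ is bounded.
\begin{enumerate}
\item[(i)] Let $\omega(R)=\sum_ng(n)\tanh\frac{|n|}{2R}$. Whenever $6\omega(R)<\gamma$, which holds for all large $R$,
\begin{equation}\label{lp}
\norm{E}_p\le\frac{2\,p^{d/p}\,(1+2R)^{d(1-1/p)}}{\gamma-6\omega(R)}\,\norm{\Delta}_p\qquad(1\le p\le\infty),
\end{equation}
where $p^{d/p}=1$ for $p=\infty$. In particular, if $\sum_n|n|g(n)\le M$, then
\begin{equation}\label{order}
\norm{E}_p\le C(d,M)\,\gamma^{-1-d(1-1/p)}\,\norm{\Delta}_p\qquad(1\le p\le\infty).
\end{equation}
\item[(ii)] Let $W_t(n)$ be either $e^{t|n|}$, or $(1+t|n|)^s$ with a fixed $s>d$. If $\sum_ng(n)W_t(n)<\infty$ for some $t>0$, then there is $c>0$, depending only on $g$ and the family $W$, such that
\begin{equation}\label{local}
E(k)\le\frac4\gamma\sum_l\frac{\Delta(l)}{W_{c\gamma}(k-l)}\qquad(k\in\Z^d).
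\end{equation}
\end{enumerate}
\end{thm}

Here $z$ models noise. When $z=0$, $E(k)$ is the error in the cell $J_k$ and $\Delta(k)$ is the share of $\delta$ that lies in that cell. Boundedness of $E$ is automatic if the coefficient sequences are summable, or if the cells have bounded cardinality. With one cell, $g=0$ and $p=1$, inequality \eqref{lp} is exactly \eqref{KM}, for arbitrary Parseval frames. With $p=2$, inequality \eqref{order} gives
\[
\norm{x^\star-x^0}\le C\gamma^{-1-d/2}\Bigl(\sum_k\Delta(k)^2\Bigr)^{1/2},
\]
whereas \eqref{KM} involves $\sum_k\Delta(k)$. In \eqref{local} one is free to let $\Lambda$ contain only indices near $k$. A distant hole that is too large to be filled, or a distant region that is not sparse, then enters only through strongly damped terms.

Decay of influence is known for smooth programs under strong convexity or second-order conditions \cite{RT,SAZ}, which are not available for \eqref{prog}. Our proof borrows two other ideas. Comparing a minimizer with a cut-off interpolation is the standard route to Caccioppoli inequalities \cite{GG82}. Commutators with slowly varying cutoffs are used to transfer the stability of localized \emph{linear} operators from one $\ell^p$ to all others \cite{Sj95,ABK08,SS09}.

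\begin{proof}
Let $a=\Phi x^0$, $e=\Phi z$, $b=\Phi x^\star$ and $u=b-a-e\in V$. Fix a summable $w:\Z^d\to[0,1]$, take $v$ from \eqref{env}, and put $r=v-wu$. Since $E=[u]$ is bounded, $wu$, $r$ and $v$ are summable. We have $b-v=(1-w)b+w(a+e)-r$, and so
\[
|b_i-v_i|-|b_i|\le w_i\bigl(|a_i+e_i|-|b_i|\bigr)+|r_i| .
\]
For $i\in\Lambda$ we use $|b_i|\ge\re\overline{\sigma_i}b_i\ge|a_i|-|e_i|+\re\overline{\sigma_i}u_i$. For $i\notin\Lambda$ we use $|b_i|\ge|u_i|-|a_i+e_i|$. These give
\[
|a_i+e_i|-|b_i|\le
\begin{cases}
2|e_i|-\re\overline{\sigma_i}u_i,&i\in\Lambda,\\
2|a_i|+2|e_i|-|u_i|,&i\notin\Lambda .
\end{cases}
\]
Summing over $i$ and applying \eqref{minimal}, we obtain
\[
F(wu)\le2\sum_kw(k)\Delta(k)+\norm{r}_1 .
\]
On the other hand, $F$ is $1$-Lipschitz on $\ell^1$, so \eqref{margin} yields
\[
F(wu)\ge F(v)-\norm{r}_1\ge\gamma\norm{v}_1-\norm{r}_1\ge\gamma\norm{wu}_1-2\norm{r}_1 .
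\]
Together with \eqref{env}, the last two displays give the weighted estimate
\begin{equation}\label{key}
\gamma\sum_kw(k)E(k)\le2\sum_kw(k)\Delta(k)+3\sum_{k,l}g(k-l)|w(k)-w(l)|E(l).
\end{equation}

For (i), note that $\omega(R)\to0$ as $R\to\infty$, by dominated convergence. Fix $R$ with $6\omega<\gamma$, where $\omega=\omega(R)$, and put
\[
H(n)=e^{-|n|/R},\qquad h(n)=g(n)\tanh\frac{|n|}{2R},\qquad X=H*E .
\]
For $\xi,\eta>0$ we have $|\xi-\eta|=(\xi+\eta)\tanh\bigl(\frac12|\log\xi-\log\eta|\bigr)$. Thus $w=H(\cdot-j)$ satisfies
\[
g(k-l)|w(k)-w(l)|\le h(k-l)\bigl(w(k)+w(l)\bigr),
\]
and the double sum in \eqref{key} is at most $(h*X)(j)+\omega X(j)$. As $j$ is arbitrary,
\[
(\gamma-3\omega)X\le2H*\Delta+3h*X\quad\text{on }\Z^d .
\]
The nonnegative kernel $\tilde h=3h/(\gamma-3\omega)$ has $\ell^1$ norm $3\omega/(\gamma-3\omega)<1$, and $X$ is bounded. We may therefore iterate and then apply Young's inequality:
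\[
X\le\frac{2}{\gamma-3\omega}\sum_{\nu\ge0}\tilde h^{*\nu}*H*\Delta,\qquad
\norm{X}_p\le\frac{2\norm{H}_1}{\gamma-6\omega}\norm{\Delta}_p .
\]
Because $H$ and $E$ are nonnegative, $X^p\ge H^p*E^p$ for $p<\infty$, and $X\ge E$. Hence $\norm{X}_p\ge\norm{H}_p\norm{E}_p$ for all $p$. Moreover $\norm{H}_\infty=1$, and since $\tanh pt\le p\tanh t$,
\[
\norm{H}_p^p=\coth^d\frac p{2R}\ge p^{-d}\norm{H}_1,\qquad\norm{H}_1=\coth^d\frac1{2R}\le(1+2R)^d .
\]
This proves \eqref{lp}. For \eqref{order}, assume $M>0$ and take $R=6M/\gamma$, so that $6\omega\le3M/R=\gamma/2$.

For (ii), the function $\psi(t)=\sum_ng(n)(W_t(n)-1)$ is convex, vanishes at $0$ and is finite at some $t>0$. Hence there is $c>0$ such that $\psi(c\gamma)\le\gamma/6$ for all $\gamma\in(0,1]$. Put $W=W_{c\gamma}$ and $w(l)=1/W(k-l)$, which is summable. Since $W$ is even and submultiplicative,
\[
|w(l+n)-w(l)|\le(W(n)-1)\,w(l).
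\]
The last term of \eqref{key} is thus at most $\frac\gamma2\sum_lw(l)E(l)$, which is finite. Absorbing it on the left and using $w(k)=1$ gives \eqref{local}.
\end{proof}

\begin{cor}\label{euclid}
Suppose that every cell has at most $\mu$ elements and that $g$ is an envelope. Then for every $y\in\cH_K$ there is a minimal $x^\star$ with $Ax^\star=y$. If $x^0\in\cH^N$ has margin $\gamma$ on $\Lambda$, every minimal $x^\star$ satisfies
\begin{equation}\label{l2}
\norm{x^\star-x^0}\le C\bigl(\norm{\one_{\Lambda^c}\Phi x^0}_2+\norm{Ax^\star-Ax^0}\bigr),
\end{equation}
where $C$ depends only on $d,\mu,g,\gamma$. If $\sum_n|n|g(n)\le M$, one may take $C=C(d,\mu,M)\gamma^{-1-d/2}$.
\end{cor}

Thus the equality-constrained program, run on noisy data with no knowledge of the noise level, has an error bounded by the Euclidean norms of the tail and the noise. The constant involves neither $\dim\cH$ nor the cardinality of $\Lambda$. For comparison, the bounds for Euclidean noise in \cite{FPVDS} depend on the norm of a dual certificate, and the guarantees for unknown noise in \cite{BA} rest on quotient properties of random matrices. Closest in spirit is the $\ell^\infty$ bound of \cite{PSE17} for convolutional dictionaries. It concerns exactly sparse signals under a mutual coherence condition, with a penalty tuned to the noise.

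\begin{proof}
Every sequence $c$ satisfies $\norm{c}_2\le\norm{[c]}_2\le\sqrt\mu\norm{c}_2$. Apply Theorem \ref{main}(i) with $p=2$ and $z=(Ax^\star-Ax^0,0,\dots,0)$. Then $E$ is bounded, and \eqref{l2} follows from
\[
\norm{x^\star-x^0}\le\norm{E}_2+\norm{z},\qquad\norm{\Delta}_2\le\sqrt\mu\,\bigl(\norm{\one_{\Lambda^c}\Phi x^0}_2+\norm{z}\bigr).
\]

For existence, let $a=\Phi(y,0,\dots,0)$ and let $a^n\to a$ be finitely supported truncations. By weak compactness in $\ell^2$ and Fatou's lemma, the $\ell^1$ norm attains its minimum on $a^n+V$ at some $b^n$, and $b^n$ satisfies \eqref{minimal}. The proof of Theorem \ref{main} does not use that $a$ and $b$ lie in the range of $\Phi$. Applied to $a^n$ and $b^n$ with $e=0$, $\Lambda=\emptyset$ and $\gamma=1$, it gives $\norm{b^n-a^n}_2\le C\norm{a}_2$. A subsequence of $(b^n)$ therefore converges weakly, hence coordinatewise, to some $b\in a+V$. Inequality \eqref{minimal} passes to the limit, since its terms are dominated by $|v_i|$. Finally, $b=\Phi x^\star$ for some $x^\star$ with $Ax^\star=y$.
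\end{proof}

We next construct envelopes. Since $AA^*=N\,\Id$ on $\cH_K$, the orthogonal projection onto $V$ is $\Pi=\Phi(\Id-N^{-1}A^*A)\Phi^*$. Its entries are
\[
\Pi_{ij}=\one_{\{m=m'\}}\langle\phi_j,\phi_i\rangle-N^{-1}\langle P_K\phi_j,\phi_i\rangle\qquad(i\in I_m,\ j\in I_{m'}).
\]
For continuous data, call a Parseval frame $(\phi_{\alpha,q})$ of $L^2(\R^d)$, with $q\in\Z^d$, a \emph{wave packet frame} if there are invertible matrices $D_\alpha$, sets $U_\alpha\supset\operatorname{supp}\widehat{\phi_{\alpha,q}}$ and a number $\rho>0$ such that
\begin{gather}
|\phi_{\alpha,q}(y)|\le C_s|\det D_\alpha|^{1/2}(1+|D_\alpha y-q|)^{-s}\quad\text{for every }s,\label{decay}\\
\sup_\alpha\norm{D_\alpha^{-1}}<\infty,\qquad
\sup_\beta\sum_{\alpha:\,\dist(U_\alpha,U_\beta)\le\rho}\Bigl|\frac{\det D_\alpha}{\det D_\beta}\Bigr|^{1/2}<\infty.\label{overlap}
\end{gather}

\begin{prop}\label{frames}
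\leavevmode
\begin{enumerate}
\item[(a)] If $g\in\ell^1(\Z^d)$ is nonnegative and $\sum_{i\in J_k}|\Pi_{ij}|\le g(k-l)$ for all $k\ne l$ and $j\in J_l$, then $g$ is an envelope.
\item[(b)] Let $\cH=\ell^2(Y)$ with $Y\subset\Z^d$, and let $\cH_M=\ell^2(\Omega)$ for any $\Omega\subset Y$. Suppose that each cell has at most $\mu$ elements and that $|\phi_i(y)|\le G(y-k)$ for $i\in J_k$, where $G\in\ell^1(\Z^d)$ is even and nonnegative. Then $\mu\,G*G$ is an envelope.
\item[(c)] Let $\cH=L^2(\R^d)$, and let $\cH_M=L^2(\Omega)$ for any measurable $\Omega$. Suppose that all $N$ frames are wave packet frames, and put $(\alpha,q)$ in $J_k$ when $D_\alpha^{-1}q\in k+[0,1)^d$. Then for each $s>d$ there is an envelope $C(1+|n|)^{-s}$, with $C$ independent of $\Omega$.
\end{enumerate}
\end{prop}

Part (a) asks for off-diagonal decay of Gram matrices, as in the theory of localized frames \cite{Gr04}. Part (b) covers block cosine transforms, discrete Gabor frames with summable windows, and wavelet or shearlet filter banks with summable filters and a fixed number of scales. Part (c) covers smooth Meyer wavelets, curvelets \cite{CD04} and smooth Parseval shearlets \cite{GL13}, each with a coarsest scale, as well as Gabor frames whose window has a smooth, compactly supported Fourier transform. In these systems $D_\alpha$ is the dilation, composed with a rotation or shear where appropriate, and each frequency tile has boundedly many neighbours, all of comparable scale. So for such frames Theorem \ref{main} needs no hypothesis beyond those of \eqref{KM}, whatever the missing region.

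\begin{proof}
For (a), take $v=\Pi(wu)$. Since $\Pi u=u$, we have $(v-wu)_i=\sum_j\Pi_{ij}(w_j-w_i)u_j$. Summing absolute values gives \eqref{env}.

For (b), $P_K$ is multiplication by an indicator function. Hence
\[
|\Pi_{ij}|\le\sum_y|\phi_i(y)||\phi_j(y)|\le(G*G)(k-l)\qquad(i\in J_k,\ j\in J_l),
\]
and (a) applies.

For (c), choose a real Schwartz function $\theta$ with $\hat\theta(0)=1$ and with $\hat\theta$ supported in a ball about $0$ of radius less than $\min(\rho,1)$. By Poisson summation the translates $\theta_n=\theta(\cdot-n)$, $n\in\Z^d$, sum to $1$. Let $G(y)=(1+|y|)^{-s}$. For $i=(\alpha,q)\in J_k$, the bound on $D_\alpha^{-1}$ gives $1+|y-k|\le C(1+|D_\alpha y-q|)$. By \eqref{decay}, therefore,
\[
|\phi_i(y)|\le C|\det D_\alpha|^{1/2}\,G(y-k)\,(1+|D_\alpha y-q|)^{-d-1}.
\]
Also $|\theta_n(y)|\le CG(y-n)^2$ and $G(y-k)G(y-n)\le G(k-n)$. Fix $j=(\beta,q')\in J_l\cap I_m$. For each $\alpha$ belonging to the same frame, summing over $q$ under the integral gives
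\begin{align*}
\sum_{q:\,(\alpha,q)\in J_k}|\langle\theta_n\phi_j,\phi_{\alpha,q}\rangle|
&\le CG(k-n)G(n-l)\int\frac{|\det D_\alpha\det D_\beta|^{1/2}}{(1+|D_\beta y-q'|)^{d+1}}\,dy\\
&\le CG(k-n)G(n-l)\Bigl|\frac{\det D_\alpha}{\det D_\beta}\Bigr|^{1/2}.
\end{align*}
These inner products vanish unless $\dist(U_\alpha,U_\beta)\le\rho$, so \eqref{overlap} yields
\begin{equation}\label{packet}
\sum_{i\in J_k\cap I_m}|\langle\theta_n\phi_j,\phi_i\rangle|\le CG(k-n)G(n-l).
\end{equation}

Now let $u=\Phi x$ with $x\in\ker A$. The function $\chi=\sum_nw(n)\theta_n$ is bounded, and multiplication by $\chi$ commutes with $P_K$. Hence $v=\Phi(\chi x_1,\dots,\chi x_N)\in V$. Expanding $x_m=\sum_{j\in I_m}u_j\phi_j$, we find for $i\in J_k\cap I_m$ that
\[
(v-wu)_i=\sum_n\bigl(w(n)-w(k)\bigr)\sum_{j\in I_m}\langle\theta_n\phi_j,\phi_i\rangle u_j .
\]
By \eqref{packet},
\[
\norm{v-wu}_1\le C\sum_{k,n,l}|w(n)-w(k)|\,G(k-n)G(n-l)\,[u](l).
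\]
Since $|w(n)-w(k)|\le|w(n)-w(l)|+|w(k)-w(l)|$, this gives \eqref{env} with $g=C(\norm{G}_1G+G*G)$, where the norm and the convolution are taken on $\Z^d$. Finally, $G*G\le CG$ because $s>d$.
\end{proof}

The passage from $\ell^1$ to $\ell^p$ costs a factor $\gamma^{-d(1-1/p)}$ in \eqref{order}. Our last theorem shows that this cost cannot be avoided.

\begin{thm}\label{sharp}
For each $d\ge1$ there are $c,C>0$ with the following property. For every integer $n\ge2$ there is a finite-dimensional instance of \eqref{prog} with $N=2$, at most $30$ indices per cell, envelope $Ce^{-c|\cdot|}$ and $1-2\kappa\ge c/n$, such that $\one_{\Lambda^c}\Phi x^0$ has exactly $n^d$ nonzero entries, each of modulus $1$, while the solution $x^\star$ is unique and
\[
\norm{\Phi(x^\star-x^0)}_\infty\ge n^{d+1}.
\]
\end{thm}

In these instances $\gamma=c/n$ is a margin and $\norm{E}_p/\norm{\Delta}_p\ge n^{1+d(1-1/p)}$. Hence the power of $\gamma$ in \eqref{order} is optimal for every $d$ and $p$, as is the power in Corollary \ref{euclid}. The decay length $1/\gamma$ in \eqref{local} is optimal too. Indeed, a bound $E(k)\le C\gamma^{-1}\sum_le^{-|k-l|/R}\Delta(l)$ would give $n^{d+1}\le C'n(1+2R)^d$.

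\begin{proof}
We build a tree that gathers small defects from a cube and delivers them to one coefficient. Let $T=\{0,\dots,n-1\}^d$. The parent $k'$ of $k\in T\setminus\{0\}$ is obtained by lowering the first nonzero coordinate of $k$ by one. The parent of $0$ is an extra vertex $*$, and $T^*=T\cup\{*\}$. The path $\pi(l)\subset T$ from $l\in T$ to $0$, endpoints included, has at most $dn$ vertices. Put
\[
s_k=\#\{l\in T:k\in\pi(l)\}\quad(k\in T),\qquad s_*=n^{d+1},\qquad\varepsilon=\frac1{2(d+1)n}.
\]
Then $1\le s_k\le s_{k'}$ for $k\in T$. For $\zeta\in\R^{T^*}$, let $B\zeta$ be the vector with the following four types of coordinates:
\[
\zeta_k,\quad(1+\varepsilon)\zeta_k\quad(k\in T^*);\qquad\quad
\frac{\zeta_k}{s_k},\quad\zeta_k-\frac{s_k}{s_{k'}}\zeta_{k'}\quad(k\in T).
\]
Let $\cH$ be the Euclidean space with these coordinates, and let $\cH_M$ be the range of $B$. Let $\Phi_1$ be the standard basis, and let $\Phi_2$ consist of four copies of it, each scaled by $1/2$. Then $\norm{\Phi x}_1=\norm{x_1}_1+2\norm{x_2}_1$. Let $\Lambda$ be the set of coordinates of the first type in $\Phi_1$. Place the indices labelled $k\in T$ in $J_k$, and those labelled $*$ in $J_0$. No cell has more than $30$ elements.

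The entries of $B$ have modulus at most $2$. At most two are nonzero in each row, and at most $d+4$ in each column. Together with the coordinates of the first type, this gives $\Id\le B^*B\le L\,\Id$, where $L$ depends only on $d$. Moreover, $B^*B$ couples only equal or adjacent cells. The series
\[
(B^*B)^{-1}=L^{-1}\sum_{\nu\ge0}(\Id-B^*B/L)^\nu
\]
therefore shows that the entries of $(B^*B)^{-1}$ decay exponentially, uniformly in $n$ (compare \cite{DMS84}). The same is then true of $P_K=\Id-B(B^*B)^{-1}B^*$ and of $\Pi$. Proposition \ref{frames}(a) gives the stated envelope.

By the coordinates of the second type, every $f\in\cH_M$ satisfies $(1+\varepsilon)\norm{\one_\Lambda f}_1\le\norm{\one_{\Lambda^c}f}_1$. Taking $f=x_1+x_2$ with $x\in\ker A$, we obtain
\[
(1+\varepsilon)\norm{\one_\Lambda\Phi x}_1\le\norm{\one_{\Lambda^c}x_1}_1+2\norm{x_2}_1=\norm{\one_{\Lambda^c}\Phi x}_1 .
\]
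Thus $\kappa\le1/(2+\varepsilon)$ and $1-2\kappa\ge\varepsilon/3$.

Let $x^0=(f^0,0)$, where the coordinates of $f^0$ of the four types are $-s_k$, $0$, $-1$ and $0$. Its tail is as stated. A feasible $x$ has $x_1+x_2=f^0+B\zeta$ for some $\zeta$. Its cost is at least $\norm{f^0+B\zeta}_1+\norm{x_2}_1$, with equality if $x_2=0$. So every solution has $x_2=0$, and it remains to minimize over $\zeta$. Writing $\zeta_k=s_k(1+\xi_k)$, we have
\begin{align*}
\norm{f^0+B\zeta}_1&=\sum_{k\in T^*}s_k\bigl(|\xi_k|+(1+\varepsilon)|1+\xi_k|\bigr)+Q\\
&\ge\norm{f^0+Bs}_1-\varepsilon\sum_{k\in T^*}s_k|\xi_k|+Q,
\end{align*}
where $Q=\sum_{k\in T}\bigl(|\xi_k|+s_k|\xi_k-\xi_{k'}|\bigr)$. By the definition of $s_k$,
\[
Q=\sum_{l\in T}Q_l,\qquad Q_l=|\xi_l|+\sum_{k\in\pi(l)}|\xi_k-\xi_{k'}| .
\]
Telescoping along the path shows that $|\xi_k|\le Q_l$ for $k\in\pi(l)\cup\{*\}$. Consequently,
\[
\sum_{k\in T^*}s_k|\xi_k|=\sum_{l\in T}\Bigl(n|\xi_*|+\sum_{k\in\pi(l)}|\xi_k|\Bigr)\le(d+1)n\,Q .
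\]
Hence $\norm{f^0+B\zeta}_1\ge\norm{f^0+Bs}_1+Q/2$, and $Q=0$ only if $\xi=0$. The unique solution is therefore $x^\star=x^0+(Bs,0)$, and $Bs$ has the coordinate $s_*=n^{d+1}$.
\end{proof}

For the multiscale frames of Proposition \ref{frames}(c) the cells are infinite, so the tail inside each cell is still measured in $\ell^1$. We leave open when a bound of the form \eqref{l2} holds uniformly across all scales.

\end{document}
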